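# Length Optimization in Conformal Prediction with Infinitely Many Coverage Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyani, Pappas and Hassani showed that the shortest conditionally valid prediction sets built from a given score can be found through a minimax problem. Their strong duality theorem requires a finite-dimensional class of covariate shifts with bounded, countably valued basis functions, and they left infinite-dimensional classes open. We prove strong duality for exact coverage conditional on each of finitely many nonlinear features, with arbitrary integrable weights. The features need only be piecewise analytic, with rank smaller than the dimension of the covariate. We also prove that a deterministic optimal threshold exists. The rank condition is necessary, and analyticity cannot be replaced by infinite differentiability. The proof rests on a nonlinear extension of a theorem of Gutmann, Kemperman, Reeds and Shepp on sets with prescribed marginals.

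## 1 Introduction

Let $(X,Y)$ be drawn from a distribution $\mathcal D$ on $\mathbb R^p\times\mathcal Y$. Conformal prediction turns a conformity score $S(x,y)$ into a prediction set $\{y:S(x,y)\le h(x)\}$ that should contain the label with probability $1-\alpha$. Many thresholds $h$ achieve this. One would like the threshold with the smallest average length among those that also cover correctly on the relevant subpopulations.

Kiyani, Pappas and Hassani [1] describe the subpopulations by a class $\mathcal F$ of covariate shifts and replace the constrained problem by a minimax problem. The problem is not convex in $h$, so the replacement needs a strong duality theorem. Their Theorem 1 supplies one for finitely many constraints. Coverage conditional on even one continuous feature imposes infinitely many. This leads to our question: *for which features can exact conditional coverage be imposed without a duality gap?*

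**Example.** Let $X=(X_1,X_2)$ record age and blood pressure, and let $\hat\mu$ be a trained neural network. Suppose we require

$$
\Pr(Y\in C(X)\mid X_1)=\Pr(Y\in C(X)\mid X_2)=\Pr(Y\in C(X)\mid \hat\mu(X))=1-\alpha .
$$

The minimax problem cannot distinguish deterministic thresholds from randomized ones. To remove the randomization, we must move coverage around inside an arbitrary measurable set without changing these three conditional probabilities. For linear $\hat\mu$, one can add and subtract mass at alternate vertices of hexagons whose sides follow the level lines. For curved level lines such hexagons generally do not close. We show that strong duality holds nevertheless.

**Contributions.** We work in the infinite-sample setting of [1, Theorem 1].

1. Theorem 1 extends strong duality to the infinite-dimensional classes generated by finitely many piecewise analytic features of rank less than $p$. Coverage is exact, a deterministic optimum exists, and the density of $X$ is arbitrary. The classes of [1] correspond to constant features.
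2. Theorem 2 shows that a feature of rank $p$ produces a duality gap for some label distribution. It also exhibits a gap for two scalar $C^\infty$ features in the plane.
3. Theorem 3, the main technical result, constructs the coverage-preserving perturbations on every set of positive measure.

**Further Related Work.**

**Conditional coverage.** Validity over a class of shifts was formulated by Gibbs, Cherian and Candès [2], whose guarantee for infinite-dimensional classes is approximate. Bao et al. [3] use infinite-dimensional classes in a minimax problem whose objective is coverage error rather than length. Yang and Jin [4] derive length-optimal sets under finitely many coverage constraints.

**Nonconvex duality.** Lyapunov's convexity theorem removes randomization under finitely many integral constraints [5]. It already makes the countability assumption of [1] unnecessary, and we claim no novelty for that step. The duality theorems of [6, 7, 8] concern finitely many expectation or risk inequalities that can be satisfied strictly. They do not cover infinitely many equalities.

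**Sets with prescribed marginals.** Kingman and Robertson [9] identified *thinness* as the property that extends Lyapunov's theorem to infinitely many constraints. Our passage from thinness to a deterministic optimum follows their work and Lindenstrauss's extreme point argument [10]. Results of this kind are known for one conditioning $\sigma$-field [11] and for coordinates that have a joint density (see [12]). The closest result is that of Gutmann, Kemperman, Reeds and Shepp [13], which allows finitely many *linear* projections. Theorem 3 allows all analytic maps of rank less than $p$, with measurable weights; to our knowledge it is new. The non-density theorems of Vitushkin and Khenkin [14] concern uniform approximation on domains, whereas we need $L^1$ non-density on every set of positive measure. Our $C^\infty$ counterexample is in the spirit of Losert's extreme doubly stochastic measures [15].

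## 2 Problem Formulation

### 2.1 Preliminaries on conditional validity and length

Write $\tau=1-\alpha\in(0,1)$. Length, denoted $\operatorname{len}$, is a $\sigma$-finite measure on $\mathcal Y$, and $S$ is a measurable real-valued score. Throughout, $X$ has a Lebesgue density and

$$
\operatorname{cov}(x,t)=\Pr(S(X,Y)\le t\mid X=x)
$$

is continuous in $t$.

**Conditional validity.** Let $\mathcal F$ be a linear subspace of $L^1(\mathcal D_X)$. Prediction sets $C$ are *valid* if

$$
\mathbb E\big[f(X)\{\mathbf 1[Y\in C(X)]-\tau\}\big]=0\qquad\text{for all }f\in\mathcal F .
$$

**Feature classes.** Borel features $T_j:\mathbb R^p\to\mathbb R^{d_j}$ and weights $\phi_j\in L^1(\mathcal D_X)$ generate the *feature class*

$$
\Big\{\sum_{j=1}^m\phi_j(x)\,\zeta_j(T_j(x)):\ \zeta_j\text{ bounded and Borel}\Big\}.\tag{1}
$$

Constant features give the finite-dimensional classes. Weights $\phi_j\equiv1$ give coverage conditional on each $T_j(X)$. Indicator weights give such coverage within overlapping groups.

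A feature is *piecewise analytic* if it is real analytic on an open, possibly disconnected, set of $\mathcal D_X$-probability one. Examples include polynomials, tree ensembles, and networks with ReLU, tanh, GELU or softmax layers.

### 2.2 Problem Statement

Let $C_h^S(x)=\{y:S(x,y)\le h(x)\}$, let $\mathcal H$ be the set of all real-valued measurable functions, and put

$$
g_\alpha(f,C)=\mathbb E\big[f(X)\{\mathbf 1[Y\in C(X)]-\tau\}\big]-\mathbb E\operatorname{len}(C(X)).
$$

The two problems of [1] are the following.

> **Relaxed Primary Problem:** $\quad L^*=\inf\{\mathbb E\operatorname{len}(C_h^S(X)):h\in\mathcal H,\ C_h^S\text{ is valid}\}$.

> **Relaxed Minimax Problem:** $\quad\mathrm{OPT}=\inf_{f\in\mathcal F}\sup_{h\in\mathcal H}g_\alpha(f,C_h^S)$.

For valid $C$, the value $-g_\alpha(f,C)$ is the average length of $C$. Hence $-\mathrm{OPT}\le L^*$, and strong duality means equality.

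To state attainment we also use the sets $C_h^<(x)=\{y:S(x,y)<h(x)\}$, with $h$ in the set $\overline{\mathcal H}$ of measurable functions into $[-\infty,\infty]$. They have the same coverage as $C_h^S$. They also have the same length whenever the level sets of $S(x,\cdot)$ have length zero, as for the residual score.

## 3 Minimax Formulations

### 3.1 Theoretical Guarantees for Feature Classes

Part (i) of the main theorem needs no condition on lengths. Parts (ii) and (iii) use the following one.

**Assumption 1.** There are $h\in\mathcal H$ and $\kappa>0$ such that $\operatorname{cov}(X,h(X))\ge\tau+\kappa$ almost surely and $\mathbb E\operatorname{len}(C_h^S(X))<\infty$.

By Markov's inequality, this holds for the score $|y-\hat\mu(x)|$ whenever the residual is integrable.

**Theorem 1 (Strong duality and attainment).** *Let $\mathcal F$ be any linear subspace of a feature class (1). Suppose that each $T_j$ is piecewise analytic and that $\operatorname{rank}dT_j(X)<p$ almost surely.*

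*(i) There is $h^*\in\overline{\mathcal H}$ such that $C^<_{h^*}$ is valid and*

$$
-\mathbb E\operatorname{len}(C^<_{h^*}(X))=\max_{h\in\overline{\mathcal H}}\inf_{f\in\mathcal F}g_\alpha(f,C_h^<)=\inf_{f\in\mathcal F}\sup_{h\in\overline{\mathcal H}}g_\alpha(f,C_h^<).
$$

*(ii) Under Assumption 1,*

$$
L^*=-\mathrm{OPT}=\mathbb E\operatorname{len}(C^<_{h^*}(X))<\infty .
$$

*(iii) Under Assumption 1, there is an integrable $f^*$, an almost sure limit of members of $\mathcal F$, such that for $\mathcal D_X$-almost every $x$,*

$$
h^*(x)\in\operatorname*{argmax}_{t\in[-\infty,\infty]}\big[f^*(x)\operatorname{cov}(x,t)-\operatorname{len}\{y:S(x,y)<t\}\big].
$$

*If $\mathcal F$ is finite-dimensional, then $f^*\in\mathcal F$ and $f^*$ attains the infimum defining $\mathrm{OPT}$.*

The rank condition applies to each feature separately. The number of features may exceed $p$, and together they may determine $X$. For scalar features the condition is automatic when $p\ge2$.

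**Remark 1.** No condition like Assumption 1 is stated in [1], but one is needed for (ii) even under marginal coverage. Let $Y$ be uniform on $[0,1]$ and independent of $X$. Put $S(x,y)=y$ on $[0,1]$ and $S(x,y)=\tau$ on the rest of $\mathbb R$. A valid threshold is at least $\tau$ with positive probability, so $L^*=\infty$. Constant thresholds increasing to $\tau$ give $-\mathrm{OPT}\le\tau$.

### 3.2 The Limits of Strong Duality

**Theorem 2.** *Let $\mathcal Y=\mathbb R$ with Lebesgue length, and let $S(x,y)=|y|$. In each case below, there is a conditional law of $Y$ with bounded density and bounded support for which $L^*>-\mathrm{OPT}$.*

*(a) The density of $X$ is arbitrary, and $\mathcal F$ contains all bounded Borel functions of a piecewise analytic feature $T$ with $\Pr(\operatorname{rank}dT(X)=p)>0$.*

*(b) $X$ is uniform on a suitable planar set of positive area, and $\mathcal F$ is generated, with unit weights, by $T_1(x)=x_1$ and a suitable $T_2\in C^\infty(\mathbb R^2)$ with $\partial_1T_2\ge1/2$.*

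Theorems 1 and 2(a) give a characterization.

**Corollary 1.** *Fix the density of $X$ and piecewise analytic features $T_1,\dots,T_m$, and impose coverage conditional on each feature. Strong duality holds for every score and label distribution satisfying Section 2.1 and Assumption 1 if and only if $\operatorname{rank}dT_j(X)<p$ almost surely for every $j$.*

### 3.3 Perturbations that Preserve Coverage

We write $|E|$ for Lebesgue measure.

**Theorem 3 (Thinness).** *Let $E\subset\mathbb R^p$ be Borel with $|E|>0$, and let $\phi_1,\dots,\phi_m$ be real Borel functions. Let $T_1,\dots,T_m$ be analytic on an open set containing $E$, with $\operatorname{rank}dT_j<p$ on $E$. Then there is a nonzero $u\in L^\infty(E)$ such that each $u\phi_j$ is integrable and*

$$
\int_E u\,\phi_j\,\zeta(T_j)\,dx=0\qquad\text{for every }j\text{ and every bounded Borel }\zeta .
$$

If no such $u$ existed, the class (1) would approximate the indicator of every tiny ball on $E$. Each summand extends along fibers of positive dimension, so this would require large summands that almost cancel. Near-cancellation corresponds to small positive spectrum of a Gram operator. We remove a small part of $E$ so as to open a gap in that spectrum, which rules out the approximation.

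## 4 Conclusion and Discussion

The minimax approach to length optimization remains exact under coverage conditional on finitely many piecewise analytic features, precisely when none has full rank. This answers the infinite-dimensional question of [1] for such features. Our results concern the population problem over all measurable thresholds. We do not give finite-sample rates or treat threshold classes of bounded complexity. In infinite dimension, we do not claim that the multiplier $f^*$ belongs to $\mathcal F$ itself.

## A Outline

- Appendix B constructs the spectral gap.
- Appendix C proves Theorems 3, 1 and 2, in that order.

Several devices in Appendix B are adapted from other areas. Lemma 1 is a form of Chow's rank argument, applied to iterated averaging operators as in [16]. The closure in Lemma 2 is modeled on one used for product codes [17]. Lemma 3 uses the Davis–Kahan argument. Lemma 4 follows the algebraic treatment of essential spectra in $N$-body theory [18]. The choice of scale in Lemma 5 resembles that in the strong regularity lemma [19].

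## B Technical Lemmas

Throughout this appendix, $E,T_j,\phi_j$ are as in Theorem 3, with $|\phi_j|\le1$. All sets are Borel. The letters $I,J$ denote nonempty subsets of $[m]=\{1,\dots,m\}$, and a subscript $j$ stands for $\{j\}$.

**Local coordinates.** The rank of a family of analytic vector fields, or of an analytic matrix, is locally constant outside a relatively closed null set. Apply this first to the matrices $dT_j$, and then to the iterated Lie brackets of local analytic frames of their kernels. We obtain a density point $x_*\in E$ and a neighborhood $U$ with the following property. For every $J$, the frames of $\ker dT_j$, $j\in J$, together with their iterated brackets, span a distribution $\mathcal V_J$ of constant dimension $p-k_J\ge1$.

By the analytic Frobenius theorem, after shrinking $U$ we have $\mathcal V_J=\ker dR_J$ for an analytic submersion $R_J:U\to\mathbb R^{k_J}$. Complete $R_J$ to an analytic chart $(R_J,\xi_J)$ from a neighborhood $U_J\subset U$ of $x_*$ onto a product of two open boxes. The fibers in these charts are connected. Hence, on $U_*=\bigcap_JU_J$, the map $T_j$ is a function of $R_j$, and $R_J$ is a function of $R_I$ whenever $I\subset J$.

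Let $\Omega\subset U_*$ be a closed ball centered at $x_*$. Disintegrate Lebesgue measure on $\Omega$ as $\int\nu_{J,z}\,dz$, where $\nu_{J,z}$ lives on $\Omega\cap\{R_J=z\}$. There it has a density in the coordinate $\xi_J$, given by the Jacobian of the chart, which is uniformly bounded above and away from zero. When $k_J=0$, the measure $dz$ is a unit point mass. Take $\Omega$ so small that every $\nu_{J,z}$ has mass at most one, and define

$$
P_Ju(x)=\int u\,d\nu_{J,R_J(x)},\qquad x\in\Omega .
$$

The operator $P_J$ is symmetric and $P_J1\le1$, so it is a contraction on $L^1(\Omega)$ and $L^2(\Omega)$.

**Words and chains.** For a word $w=J_1\cdots J_l$, put $P_w=P_{J_1}\cdots P_{J_l}$. Then $P_wu(x_0)$ is an integral of $u(x_l)$ over *chains* $x_0,\dots,x_l\in\Omega$ with $R_{J_i}(x_i)=R_{J_i}(x_{i-1})$. Call $w$ *$J$-rich* if it is a concatenation of $p$ blocks, in each of which the letters have union $J$.

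**Lemma 1.** *Let $w$ be $J$-rich and $\varepsilon>0$. The set of chains splits into two parts whose contributions $P_w=P'+P''$ satisfy, for some constant $C$ and everywhere on $\Omega$,*

$$
P'u\le CP_Ju\quad(u\ge0),\qquad P''1\le\varepsilon .
$$

*Proof.* Parametrize chains by $x_0$ and $s=(s_i)_i$, where $s_i=\xi_{J_i}(x_i)$. Chains in $U_*$ form an open set of parameters, on which every $x_i$ is analytic. Chains in $\Omega$ form a compact subset $O$, and the measure defining $P_w$ has a bounded density in $s$.

Fix $x_0$. Near almost every $s$, each map $s\mapsto x_i$ has constant rank $r_i$. Its image is then a germ $M_i$ of an analytic manifold. Say that a manifold *contains* a distribution if its tangent spaces do at all of its points.

In the chart of $J_i$, the germ $M_i$ is an open piece of the connected analytic manifold

$$
\widetilde M_i=R_{J_i}(M_{i-1})\times(\text{the whole second box}),
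$$

which also includes $M_{i-1}$. Thus $M_i$ contains $\mathcal V_{J_i}$, and $r_i\ge r_{i-1}$. If $r_i=r_{i-1}$, then $M_{i-1}$ is open in $\widetilde M_i$ too. By analytic continuation, $M_i$ then contains every $\mathcal V_I$ that $M_{i-1}$ contains.

Suppose the rank does not increase during some block. The last manifold of that block contains every $\mathcal V_j$ with $j\in J$. It therefore contains their brackets, and so it contains $\mathcal V_J$. If instead the rank increases in all $p$ blocks, then $r_l\ge p$. In both cases $r_l\ge p-k_J$. The chain stays in one fiber of $R_J$, so for every $x_0$ the map $s\mapsto\xi_J(x_l)$ is a submersion almost everywhere.

Let $a(x_0,s)$ be the sum of squares of the minors of order $p-k_J$ of its derivative. The functions

$$
x_0\mapsto|\{s:(x_0,s)\in O,\ a(x_0,s)\le\delta\}|
$$

are upper semicontinuous and decrease to zero as $\delta\downarrow0$. By Dini's theorem they converge uniformly. For small $\delta$, the chains with $a<\delta$ therefore give $P''1\le\varepsilon$.

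Cover the compact set $O\cap\{a\ge\delta\}$ by finitely many bounded charts whose coordinates are $x_0$, $\xi_J(x_l)$ and some entries of $s$. Changing variables shows that $P'(x_0,\cdot)$ has a uniformly bounded density with respect to $\nu_{J,R_J(x_0)}$. ∎

**Closures and trimmings.** Let $0<\eta\le1$. Call $D\subset\Omega$ *$\eta$-closed* if $P_J\mathbf 1_D\le\eta$ on $\Omega\setminus D$ for every $J$. Each $D$ has a least $\eta$-closed superset $\operatorname{cl}_\eta D$. It is the union of the countably many iterates of $D\mapsto D\cup\bigcup_J\{P_J\mathbf 1_D>\eta\}$.

Call $V'\subset V$ an *$\eta$-trimming* of $V\subset\Omega$ if $P_J\mathbf 1_{V\setminus V'}\le\eta$ on $V'$ for every $J$. For example, $V\setminus\operatorname{cl}_\eta D$ is one. Under successive trimmings the parameters add.

**Lemma 2.** *There is $K(\eta)<\infty$ such that $|\operatorname{cl}_\eta D|\le K(\eta)|D|$ for every $D$.*

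*Proof.* Put $l_0=(p+1)^m$, $M=2^{ml_0}$ and $\eta_1=\eta/l_0$. Given $\eta_{k-1}$, let $\varepsilon_k=\frac12(\eta_{k-1}/M)^{l_0}$. Let $C_k$ be a constant that works in Lemma 1 for $\varepsilon_k$ and all rich words of length at most $l_0$. Choose $0<\eta_k<\min(\eta_{k-1},\varepsilon_k/C_k)$.

Set $D_0=D$ and

$$
D_{n+1}=\{x\notin D_0\cup\dots\cup D_n:\ P_J\mathbf 1_{D_n}(x)>\eta_{|J|}\text{ for some }J\}.
$$

Markov's inequality gives $|D_{n+1}|\le2^m|D_n|/\eta_m$. It suffices to show $D_{l_0}=\emptyset$, because $\bigcup_{n<l_0}D_n$ is then $\eta$-closed.

For $n\le l_0$, we attach to each point of $D_n$ a word of length $n$, and write $D_n(w)$ for the points with word $w$. Points of $D_0$ get the empty word. A point $x\in D_{n+1}$ gets the first word $Jw$, in a fixed order, such that

$$
P_J\mathbf 1_{D_n}(x)>\eta_{|J|}\quad\text{and}\quad P_J\mathbf 1_{D_n(w)}(x)>\eta_{|J|}/M .
$$

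If $x$ has word $J_1\cdots J_n$, then for $i\le n$,

$$
P_{J_1\cdots J_i}\mathbf 1_{D_{n-i}(J_{i+1}\cdots J_n)}(x)\ge\prod_{a\le i}\frac{\eta_{|J_a|}}M>0.\tag{2}
$$

In particular, every suffix of an attached word is attached to some point.

Every word of length $l_0$ contains $p+1$ consecutive blocks with a common union. Indeed, cut it into $p+1$ equal blocks. Either all have the same union as the whole word, or we recurse into a block with a smaller union.

Suppose $D_{l_0}\ne\emptyset$. Then the word of some $x\in D_n$ begins with $p+1$ blocks having a common union $J$. No letter of these blocks, other than the very first, can equal $J$. For if $J_i=J$ with $i\ge2$, then (2) gives a point of $D_{n-i+1}$ in the $R_J$-fiber of $x$ whose word begins with $J$. Hence $P_J\mathbf 1_{D_{n-i}}(x)>\eta_{|J|}$, and $x$ would have appeared by stage $n-i+1<n$.

Discard the first block. We obtain a point $x'\in D_{n'}$ whose word begins with a $J$-rich word $w$ made of proper subsets of $J$. Its length $l$ and the number $k=|J|$ are both at least two. By (2) and Lemma 1,

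$$
2\varepsilon_k\le P_w\mathbf 1_{D_{n'-l}}(x')\le C_kP_J\mathbf 1_{D_{n'-l}}(x')+\varepsilon_k .
$$

Thus $P_J\mathbf 1_{D_{n'-l}}(x')>\eta_k$, and $x'$ would have appeared by stage $n'-l+1<n'$. This is a contradiction. ∎

**Gram operators.** On the complex Hilbert space $L^2(\Omega)^J$, define

$$
A_Ju=\sum_{j\in J}\phi_jP_ju_j,\qquad G_J(V)=A_J^*\mathbf 1_VA_J .
$$

We have $\|A_J\|\le\sqrt m$. Cauchy–Schwarz on each fiber gives

$$
\|\mathbf 1_DP_jv\|_2^2\le\int|v|^2\,P_j\mathbf 1_D\,dx.\tag{3}
$$

Recall that an operator commuting with multiplication by all bounded functions of $R_J$ is a direct integral of operators on $L^2(\nu_{J,z})^J$. Algebraic relations, inequalities and functional calculus pass to almost every $z$. The operator $G_J(V)$ is of this kind, and we denote its components by $G_{J,z}(V)$. If two sets agree on $R_J^{-1}(Z)$, their components agree for almost every $z\in Z$.

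For a positive operator $G$, let $N(G;a,b)$ be the rank of its spectral projection on $(a,b]$.

**Lemma 3.** *Let $V'$ be an $\eta$-trimming of $V$. Put $G=G_J(V)$, $G'=G_J(V')$ and $\beta=m\sqrt\eta$.*

*(a) Every nonzero point of the spectrum of $G'$ is within $\beta$ of the spectrum of $G$.*

*(b) $N(G';2t,\theta-2\beta)\le N(G;t,\theta)$ for all $0<t<\theta$.*

*Both statements also hold for the components at almost every $z$.*

*Proof.* Let $e$ be the projection that multiplies coordinate $j$ by the indicator of $\{P_j\mathbf 1_{V\setminus V'}\le\eta\}$. This indicator commutes with $P_j$ and equals one on $V'$. Together with (3), this gives

$$
0\le G'\le G,\qquad G'=G'e=eG',\qquad\|Ge-G'\|=\|A_J^*\mathbf 1_{V\setminus V'}A_Je\|\le\beta .
$$

We use only these relations, so the argument also applies to the components. A nonzero spectral point of $G'$ has approximate eigenvectors in the range of $e$, which proves (a).

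For (b), we may assume $2t<\theta-2\beta$. Let $Q$ be the spectral projection of $G'$ on $(2t,\theta-2\beta]$, and let $\Pi$ be that of $G$ on $[0,\theta]$. The operator $W=(1-\Pi)Q$ satisfies $GW-WG'=(1-\Pi)(Ge-G')Q$. Therefore

$$
\theta\|W\|\le\|GW\|\le\beta+(\theta-2\beta)\|W\| .
$$

So $\|W\|\le1/2$, and $Q\Pi Q\ge3/4$ on the range of $Q$.

For $w$ in that range, set $v=\Pi(Q\Pi Q)^{-1}w$. Then $Qv=w$ and $\|v\|^2\le\frac43\|w\|^2$. If (b) failed, counting dimensions would give $w\ne0$ with $v$ in the spectral subspace of $G$ on $[0,t]$. Then

$$
2t\|w\|^2\le\langle G'w,w\rangle\le\langle G'v,v\rangle\le\langle Gv,v\rangle\le\tfrac43t\|w\|^2,
$$

which is impossible. ∎

**Lemma 4.** *Fix $J$, sets $V_n\subset\Omega$, a number $\lambda>0$, and positive numbers $\varepsilon_n\to0$. Suppose $N(G_I(V_n);\varepsilon_n,\lambda)=0$ for all $I\subsetneq J$ and all $n$. Then there is an integer $N_0$ such that, for every $t>0$ and all sufficiently large $n$,*

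$$
N(G_{J,z}(V_n);t,\lambda/2)\le N_0\quad\text{for almost every }z .
$$

*Proof.* If $|J|=1$, each component has rank at most one. Assume $|J|\ge2$.

Let $\mathfrak B$ be the $C^*$-algebra of bounded sequences $(B_n)$ of operators on $L^2(\Omega)^J$ that decompose over $R_J$. Let $\mathfrak K$ consist of the sequences with the following property: for each $\varepsilon>0$ there is $r$ such that, for all $n$ and almost all $z$, the component $B_{n,z}$ is within $\varepsilon$ of an operator of rank at most $r$. This is a closed two-sided ideal.

Write $G=(G_J(V_n))_n$, and let $\pi_i$ be the coordinate projections. A *monomial* is a product $W=\pi_{i_1}G\pi_{i_2}\cdots G\pi_{i_l}$ with $l\ge1$.

*A monomial containing every index of $J$ lies in $\mathfrak K$.* The only nonzero block of $(W^*W)^p$ is a product of operators $P_j$ along a fixed $J$-rich word, interlaced with multipliers bounded by one. Split its chain integral by Lemma 1. On each fiber, the first part has a kernel bounded by $C$, and so has Hilbert–Schmidt norm at most $C$. The second part has norm at most $\sqrt\varepsilon$ by Schur's test, since $P''1\le\varepsilon$ and $P''$ is an $L^1$ contraction. These bounds are uniform in $n$ and $z$. Thus $(W^*W)^p\in\mathfrak K$, and the $C^*$-identity in $\mathfrak B/\mathfrak K$ gives $W\in\mathfrak K$.

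Let $\mathfrak A\subset\mathfrak B/\mathfrak K$ be the $C^*$-algebra generated by $G$ and the $\pi_i$.

*Every irreducible representation $\rho$ of $\mathfrak A$ annihilates some $\pi_i$.* Suppose not. Monomials span a dense subalgebra, and every nonzero vector is cyclic. So for each $v\ne0$ and each $i$, some monomial beginning with $\pi_i$ does not annihilate $v$. Applying this successively for all $i\in J$ gives a monomial that contains every index and has nonzero image. This contradicts the preceding claim.

Now put $\chi(s)=(\lambda-s)_+$ and

$$
Q_i=(1-\pi_i)\,\chi\big((1-\pi_i)G(1-\pi_i)\big),\qquad\Delta=G+\sum_{i\in J}Q_i .
$$

Each $Q_i$ is positive. If $\rho(\pi_i)=0$, then $\rho(\Delta)\ge\rho(G)+\chi(\rho(G))\ge\lambda$. Irreducible representations separate the elements of a $C^*$-algebra, so $\chi(\Delta)\in\mathfrak K$.

Choose $N_0$ so that the components of $\chi(\Delta)$ are within $\lambda/8$ of operators of rank at most $N_0$. Since $\chi(\Delta)\ge\lambda-\Delta$, every subspace on which $\langle\Delta_{n,z}u,u\rangle\le\frac34\lambda\|u\|^2$ has dimension at most $N_0$.

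The operator $Q_{i,n}$ is $\chi(G_{J\setminus\{i\}}(V_n))$, extended by zero. The hypothesis therefore gives $\|Q_{i,n}G_n^{1/2}\|^2\le\lambda^2\varepsilon_n$. For $u$ in the spectral subspace of $G_{n,z}$ on $(t,\lambda/2]$, it follows that $\|Q_{i,n,z}u\|\le\lambda\sqrt{\varepsilon_n/t}\,\|u\|$. Hence

$$
\langle\Delta_{n,z}u,u\rangle\le\big(\lambda/2+m\lambda\sqrt{\varepsilon_n/t}\big)\|u\|^2\le\tfrac34\lambda\|u\|^2
$$

for large $n$. This spectral subspace thus has dimension at most $N_0$. ∎

**Lemma 5 (Spectral gap).** *Let $E_0\subset\Omega$ have positive measure. There are $\lambda>0$, positive numbers $\varepsilon_n\to0$, and sets $V_n\subset E_0$ with $\inf_n|V_n|>0$, such that*

$$
N(G_J(V_n);\varepsilon_n,\lambda)=0\qquad\text{for all }J\text{ and }n .
$$

*Proof.* Treat the sets $J$ one at a time, in order of increasing size, starting from $V_n=E_0$, $\lambda=1$ and $\varepsilon_n=1/n$. Suppose the conclusion holds for all sets preceding $J$. Put $a=\inf_n|V_n|$ and take $N_0$ from Lemma 4. Below, $z$ ranges over $R_J(\Omega)$, and preimages under $R_J$ are taken in $\Omega$.

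*Step 1: a monotone count.* Cut $(\lambda/4,\lambda/2]$ into $N_0+1$ equal intervals, of length $8\beta$, and define $\eta$ by $m\sqrt\eta=\beta$. For large $n$ and almost every $z$, one of these intervals carries no spectral mass of $G_{J,z}(V_n)$. Let $\theta_n(z)$ be the midpoint of the first such interval. For $V\subset V_n$ and $0<t<\lambda/4$, put

$$
N_z(V,t)=N(G_{J,z}(V);t,\theta_n(z)).
$$

Suppose $V''\subset V'\subset V_n$ and $V''$ is an $\eta$-trimming of $V_n$. By Lemma 3(a), $G_{J,z}(V'')$ has no spectrum in $[\theta_n(z)-2\beta,\theta_n(z)]$. Also, $V''$ is an $\eta$-trimming of $V'$. Lemma 3(b) therefore gives, for $t<\lambda/8$,

$$
N_z(V'',2t)\le N_z(V',t)\quad\text{for almost every }z.\tag{4}
$$

*Step 2: choice of scale.* Put $b=N_0|R_J(\Omega)|$. Choose $\Lambda$, then $\eta'$, and then $\gamma\in(0,1)$, so that

$$
K(\eta/2)\frac{b+1}{\Lambda}\le\frac a4,\qquad\eta'=\min\Big(\frac\eta2,\frac1{2\Lambda}\Big),\qquad4\gamma K(\eta')\le\frac a4 .
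$$

Define

$$
\Phi_n(t)=\inf_{D\subset\Omega}\Big\{\int N_z(V_n\setminus\operatorname{cl}_{\eta/2}D,\,t)\,dz+\Lambda|D|\Big\},\qquad\Phi(t)=\limsup_n\Phi_n(t).
$$

The function $\Phi$ is nonincreasing. Taking $D=\emptyset$ and using Lemma 4 shows that $\Phi\le b$. Let $\Phi_0=\lim_{t\downarrow0}\Phi(t)$, and fix $\lambda'\in(0,\lambda/16)$ with $\Phi(2\lambda')>\Phi_0-\gamma$.

Now take any $t\in(0,\lambda'/2)$. There are arbitrarily large $n$ with

$$
\Phi_n(2\lambda')>\Phi_0-\gamma\quad\text{and}\quad\Phi_n(t)<\Phi_0+\gamma .
$$

Fix such an $n$. Choose $D$ so that $V'=V_n\setminus\operatorname{cl}_{\eta/2}D$ satisfies

$$
\int N_z(V',t)\,dz+\Lambda|D|<\Phi_0+\gamma.\tag{5}
$$

Then $N_z(V',t)$ is finite almost everywhere, and Lemma 2 gives $|V_n\setminus V'|\le a/4$.

*Step 3: few fibers are unstable.* Call $Z\subset R_J(\Omega)$ *unstable* if there is $B\subset R_J^{-1}(Z)$ such that, for almost every $z\in Z$,

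$$
\nu_{J,z}(B)\le\frac1{2\Lambda}\quad\text{and}\quad N_z(V'\setminus B,\lambda')<N_z(V',t).
$$

These conditions are fiberwise, so subsets and countable unions of unstable sets are unstable. Hence there is an unstable set $Z$ of maximal measure. Let $B$ be its witness.

The set $V''=V_n\setminus\operatorname{cl}_{\eta/2}(D\cup B)$ lies in $V'\setminus B$. By (4),

$$
N_z(V'',2\lambda')\le N_z(V'\setminus B,\lambda')\le N_z(V',t)-\mathbf 1_Z(z).
$$

Since $\Lambda|B|\le|Z|/2$, inequality (5) gives $\Phi_n(2\lambda')<\Phi_0+\gamma-|Z|/2$. Therefore $|Z|<4\gamma$.

*Step 4: removing the unstable fibers.* Put $V^*=V'\setminus\operatorname{cl}_{\eta'}(R_J^{-1}(Z))$. This is an $\eta$-trimming of $V_n$. Since $|R_J^{-1}(Z)|\le|Z|$, Lemma 2 gives $|V^*|\ge a/2$.

Consider the $z$ with $\nu_{J,z}(V^*)>0$. They lie outside $Z$ and satisfy $\nu_{J,z}(V'\setminus V^*)\le\eta'\le1/(2\Lambda)$. Those among them with $N_z(V^*,\lambda')<N_z(V',t)$ thus form an unstable set disjoint from $Z$. By maximality this set is null. Combining this with (4), almost every $z$ under consideration satisfies

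$$
N_z(V^*,2t)\le N_z(V',t)\le N_z(V^*,\lambda').
$$

The middle term is finite and $2t<\lambda'$, so $N(G_{J,z}(V^*);2t,\lambda')=0$. At almost every other $z$, the component is zero. Hence $N(G_J(V^*);2t,\lambda')=0$.

For each earlier set $I$, Lemma 3(b) gives $N(G_I(V^*);2\varepsilon_n,\lambda')=0$, because $\lambda'\le\lambda-2\beta$. The number $\lambda'$ does not depend on $t$ or $n$. Letting $t\to0$ and $n\to\infty$, the sets $V^*$ form the required new sequence, with gap $(\max(2t,2\varepsilon_n),\lambda']$. ∎

## C Proofs of Section 3

**Proof of Theorem 3.** Suppose no such $u$ exists. Then none exists on any subset of $E$ either. By shrinking $E$, rescaling the weights and setting them to zero off $E$, we may assume that $E$ is bounded and $|\phi_j|\le1$.

By the Hahn–Banach theorem, the class (1) is dense in $L^1(E)$. For each ball $B$ with rational center and radius, choose a sequence in the class converging to $\mathbf 1_B$ almost everywhere on $E$. Apply Egorov's theorem to these countably many sequences, with exceptional sets of total measure less than $|E|$. After shrinking $E$ again, every such $\mathbf 1_B$ is a *uniform* limit on $E$ of members of the class.

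Construct $\Omega$ as in Appendix B, and write $A=A_{[m]}$. The functions $P_j1$ are positive in the interior of $\Omega$. Choose $c>0$ so that

$$
E_0=\{x\in E\cap\Omega:P_j1(x)\ge c\text{ for all }j\}
$$

has positive measure. On $E_0$, each member of (1) equals $Av$, where $v_j=\zeta_j(T_j)/P_j1$ on $\{P_j1\ge c\}$ and $v_j=0$ elsewhere.

Take $V_n,\varepsilon_n,\lambda$ from Lemma 5. The fibers have positive dimension, so $\sup P_j\mathbf 1_{B\cap\Omega}$ tends to zero, uniformly in the center, as the radius of $B$ tends to zero. By (3), we can cover $\Omega$ by finitely many rational balls with $\|\mathbf 1_BA\|\le\sqrt\lambda/2$. For one of these balls, along a subsequence, $|V_n\cap B|\to r^2$ with $r>0$.

Fix $v$ with $\|Av-\mathbf 1_B\|_{L^2(E_0)}\le r/4$. Split $v=v_n'+v_n''$ according to the spectral intervals $[0,\varepsilon_n]$ and $(\lambda,\infty)$ of $G_{[m]}(V_n)$. Then

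$$
\|\mathbf 1_{V_n}Av_n'\|\le\sqrt{\varepsilon_n}\|v\|,\qquad\sqrt\lambda\,\|v_n''\|\le\|\mathbf 1_{V_n}Av\| .
$$

Consequently,

$$
\|\mathbf 1_{V_n\cap B}Av\|\le\sqrt{\varepsilon_n}\|v\|+\tfrac12\|\mathbf 1_{V_n}Av\| .
$$

Letting $n\to\infty$ gives $3r/4\le5r/8$, a contradiction. ∎

We now return to prediction sets. A *profile* is a measurable map $c:\mathbb R^p\to[0,1]$. It is *valid* if $\mathbb E[f(X)(c(X)-\tau)]=0$ for all $f\in\mathcal F$. Profiles form a weak-* compact convex subset of $L^\infty(\mathcal D_X)$. The valid ones form a closed convex subset containing the constant $\tau$.

A *cost* is a jointly measurable map $\ell:\mathbb R^p\times[0,1]\to[0,\infty]$ that is lower semicontinuous and not identically infinite in its second argument. Let $\bar\ell$ be its convex envelope in that argument, and put $\mathcal I(c)=\mathbb E\bar\ell(X,c(X))$. We complete the $\sigma$-field and use two standard facts [20, Theorems 14.50 and 14.60]. First, $\bar\ell$ is again a cost. Second, if $\mathcal I\not\equiv\infty$ and $f$ is integrable, then

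$$
d(f):=\inf_c\big\{\mathcal I(c)-\mathbb E[f(X)(c(X)-\tau)]\big\}=\mathbb E\,\psi(X,f(X)),\tag{6}
$$

where $\psi(x,s)=\min_{c\in[0,1]}\{\ell(x,c)-s(c-\tau)\}$.

**Lemma 6.** *Under the hypotheses of Theorem 1, every cost has a valid profile $c^*$ with*

$$
\mathbb E\ell(X,c^*(X))=\min\{\mathcal I(c):c\text{ valid}\}.
$$

*Proof.* The functional $\mathcal I$ is convex. It is lower semicontinuous in $L^2$ by Fatou's lemma, and hence weak-* lower semicontinuous on profiles. So the minimum is attained. If it is infinite, take $c^*=\tau$. Otherwise, use the Krein–Milman theorem to choose an extreme point $c^*$ of the set of minimizers.

Suppose $\bar\ell(X,c^*(X))<\ell(X,c^*(X))$ with positive probability. By lower semicontinuity, the envelope at such a point is attained by mixing two points on opposite sides of $c^*(x)$, and it is affine between them. Hence there are $\delta>0$ and a Borel set $E$ of positive probability on which $\bar\ell(x,\cdot)$ is finite and affine on $[c^*(x)-\delta,c^*(x)+\delta]\subset[0,1]$.

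After discarding a $\mathcal D_X$-null set, the density of $X$ is positive on $E$ and the hypotheses of Theorem 3 hold. Apply that theorem with the weights multiplied by this density. After scaling, we obtain a nonzero $u$ supported on $E$ with $|u|\le\delta$ and $\mathbb E[f(X)u(X)]=0$ for all $f\in\mathcal F$.

Both $c^*\pm u$ are valid profiles, and $\mathcal I(c^*+u)+\mathcal I(c^*-u)=2\mathcal I(c^*)$. Both are therefore minimizers, which contradicts extremality. ∎

**Proof of Theorem 1.** Define

$$
q(x,c)=\inf\{t\in\mathbb R:\operatorname{cov}(x,t)\ge c\},\qquad\ell(x,c)=\operatorname{len}\{y:S(x,y)<q(x,c)\}.
$$

By continuity, $\operatorname{cov}(x,q(x,c))=c$. Both $q$ and $\ell$ are nondecreasing and left-continuous in $c$, and $\ell(x,0)=0$. Thus $\ell$ is a cost. Take $c^*$ from Lemma 6, and put

$$
h^*(x)=q(x,c^*(x)),\qquad v=\mathcal I(c^*)=\mathbb E\operatorname{len}(C^<_{h^*}(X)).
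$$

*Part (i).* We first show $\sup_fd(f)=v$. Testing (6) with $c^*$ gives $d(f)\le v$.

Fix a real $a<v$. The closed sets $\{c:\mathcal I(c)-\mathbb E[f(c-\tau)]\le a\}$, $f\in\mathcal F$, have empty intersection, since a common point would be valid and satisfy $\mathcal I\le a$. By compactness, finitely many of them, given by $f_1,\dots,f_k$, already have empty intersection.

Consider the vectors in $\mathbb R^k$ that dominate $(\mathcal I(c)-\mathbb E[f_i(c-\tau)])_i$ for some profile $c$. They form a nonempty convex set disjoint from $(-\infty,a]^k$. Separating the two sets gives a convex combination $f$ of the $f_i$ with $d(f)\ge a$. This proves $\sup_fd(f)=v$.

Since $q(x,\operatorname{cov}(x,t))\le t$, a threshold set at $x$ with coverage $c$, strict or not, has length at least $\ell(x,c)$. Therefore

$$
-g_\alpha(f,C_h^S)\ge-g_\alpha(f,C_h^<)\ge d(f)\qquad\text{for all }f,h.\tag{7}
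$$

It follows that $\inf_f\sup_hg_\alpha(f,C_h^<)\le-v$. On the other hand, $C^<_{h^*}$ is valid, so $g_\alpha(f,C^<_{h^*})=-v$ for every $f$. This proves (i).

*Part (ii).* By (7) and weak duality, $v\le-\mathrm{OPT}\le L^*$. It remains to show $L^*\le v$.

Decrease $\kappa$ in Assumption 1 so that $\kappa<\min(\tau,1-\tau)$. The thresholds $h_\pm=q(\cdot,\tau\pm\kappa)$ are real-valued, and the sets $C^S_{h_\pm}$ have average length at most some $M<\infty$. In particular, $v\le\mathcal I(\tau)\le M$.

Fix $\sigma\in(0,\kappa)$, and let $t_k(x)=\max\{-k,\min(h^*(x)-1/k,k)\}$. Then $\operatorname{cov}(x,t_k(x))\to c^*(x)$. Where $h^*>-\infty$, we have $t_k<h^*$ for large $k$. Where $h^*=-\infty$, the sets $C^S_{t_k}(x)$ decrease to the empty set and, almost surely, eventually have finite length. Taking the first suitable $k$ at each $x$ gives $h_0\in\mathcal H$ such that, almost surely,

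$$
|\operatorname{cov}(x,h_0(x))-c^*(x)|\le\sigma^2,\qquad\operatorname{len}(C^S_{h_0}(x))\le\ell(x,c^*(x))+\sigma .
$$

At each $x$, put weight $1-\sigma$ on $h_0$. Divide the remaining weight between $h_-$ and $h_+$ so that the mean coverage equals the valid profile $(1-\sigma)c^*+\sigma\tau$. This is possible because

$$
\tau+\frac{1-\sigma}{\sigma}\big(c^*(x)-\operatorname{cov}(x,h_0(x))\big)\in[\tau-\kappa,\tau+\kappa].
$$

The mixture has average length at most $v+\sigma+\sigma M$.

Apply Lemma 6 to the cost

$$
\ell_0(x,c)=\min\{\operatorname{len}(C_h^S(x)):h\in\{h_0,h_-,h_+\},\ \operatorname{cov}(x,h(x))=c\},
$$

where $\min\emptyset=\infty$. The mixture bounds the convexified minimum for this cost. The lemma thus gives a valid deterministic selection among the three real thresholds, with average length at most $v+\sigma(1+M)$. Let $\sigma\to0$.

*Part (iii).* The function $\psi(x,\cdot)$ in (6) is finite, concave and Lipschitz. Testing with $c=\tau\pm\kappa$ gives

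$$
\psi(x,s)\le\ell(x,\tau+\kappa)-\kappa|s| .
$$

So any sequence $f_n\in\mathcal F$ with $d(f_n)\to v$ is bounded in $L^1$.

Komlós's theorem [21] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable function. Since $d$ is concave, we may replace $f_n$ by these means and assume $f_n\to f^*$ almost surely. As $c^*$ is valid,

$$
\mathbb E\big[\ell(X,c^*)-f_n(c^*-\tau)-\psi(X,f_n)\big]=v-d(f_n)\to0 .
$$

The integrand is nonnegative. By Fatou's lemma, $c^*(x)$ attains the minimum defining $\psi(x,f^*(x))$ almost surely. This is the asserted property of $h^*$.

A finite-dimensional space is closed under almost sure convergence. In that case $f^*\in\mathcal F$ and $d(f^*)=v$, so by (7), $f^*$ attains $\mathrm{OPT}$. ∎

**Proof of Theorem 2.** In both cases $1\in\mathcal F$. We will find a set $E$ of positive probability such that, for every valid profile $c=\tau+u$,

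$$
\mathbb E[|u|\mathbf 1_E]\le\mathbb E[|u|\mathbf 1_{E^c}].\tag{8}
$$

We first show that (8) gives a gap. Put $\delta=\min(\tau,1-\tau)$ and

$$
\ell(x,c)=\begin{cases}c+\frac12(\delta-|c-\tau|)_+,&x\in E,\\[2pt]c+\frac12(|c-\tau|-\tau),&x\notin E.\end{cases}
$$

This function vanishes at $c=0$ and has slopes in $[1/2,3/2]$. Let $Y=\pm\ell(X,U)/2$, where $U$ is uniform on $[0,1]$, the sign is fair, and these are independent of each other and of $X$. Then $Y$ has bounded support and bounded conditional density. The shortest threshold set at $x$ with coverage $c$ has length $\ell(x,c)$.

Set $a=\tau-\frac\tau2\Pr(X\notin E)$. Every valid profile has $\mathbb Eu=0$, so by (8),

$$
\mathbb E\ell(X,c)=a+\tfrac12\mathbb E[|u|\mathbf 1_{E^c}]+\tfrac12\mathbb E[(\delta-|u|)_+\mathbf 1_E]\ge a+\tfrac\delta2\Pr(X\in E).
$$

Now take the two thresholds $\ell(x,c(x))/2$ with $c=\tau\pm\delta\mathbf 1_E$. For every $f$, their values of $g_\alpha$ average to $-a$. Hence $-\mathrm{OPT}\le a<L^*$.

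*Case (a).* A map of rank $p$ is locally injective. So there is a compact set $E$ of positive probability on which $T$ is continuous and injective. Given a valid profile, taken Borel, define $\zeta(T(x))=\operatorname{sign}u(x)$ for $x\in E$, and $\zeta=0$ outside $T(E)$. Then $\zeta$ is Borel and $|\zeta|\le1$. The identity $\mathbb E[\zeta(T(X))u(X)]=0$ gives (8).

*Case (b).* Let $K\subset[0,1)^2$ be the square of a Cantor set of positive measure. Enumerate its relatively clopen subsets as $K_1,K_2,\dots$. Choose $s_n\in C_c^\infty(\mathbb R^2)$ equal to $\mathbf 1_{K_n}$ on $K$. Choose integers $b_n\ge3$ so large that, with $q_n=b_1\cdots b_n$,

$$
\|s_n\|_{C^n}/q_n\le2^{-n-1},\qquad\sum_n2/b_n<|K| .
$$

Then $T_2(x)=x_1+\sum_ns_n(x)/q_n$ is $C^\infty$ and satisfies $\partial_1T_2\ge1/2$.

Let $e_n(t)=\lfloor q_nt\rfloor\bmod b_n$ be the $n$th mixed-radix digit of $t$, and put

$$
E=\{x\in K:e_n(x_1)\le b_n-3\text{ for all }n\}.
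$$

We have $|E|\ge|K|-\sum_n2/b_n>0$. Let $X$ be uniform on $E$. For $x\in E$,

$$
T_2(x)=\sum_n\frac{e_n(x_1)+\mathbf 1_{K_n}(x)}{q_n},
$$

and each numerator is at most $b_n-2$. No carries occur, so

$$
e_n(T_2(x))-e_n(T_1(x))=\mathbf 1_{K_n}(x)\qquad(x\in E).
$$

Thus every $\mathbf 1_{K_n}$ belongs to $\mathcal F$. The sets $K_n$ form an algebra generating the Borel $\sigma$-field of $K$. Every valid profile therefore has $u=0$ almost surely, and (8) holds. ∎
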